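\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{Memory needed to approximate the flat distance between discrete measures on $\mathbb{R}$ by forward and backward passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $1$-Wasserstein distance between two discrete measures on $\mathbb R$ can be computed in one pass over the sorted table of atoms with a constant number of variables. We show that the flat metric (bounded Lipschitz distance) cannot even be approximated to arbitrary accuracy in this way. Suppose that the atoms lie in $[0,K]$, $K\geq1$, and that an algorithm with $s$ bits of memory attains relative error $\eps$ in $p$ passes, each running in either direction. Then $ps=\Omega(\min\{\eps^{-1/2},(K/\eps)^{1/3}\})$ if the algorithm is deterministic, and $ps=\Omega(\min\{\eps^{-2/5},(K/\eps)^{2/7}\})$ if it is randomized. For inputs given by $O(\log N)$-bit numbers, with $N\geq1/\eps$, we attain both bounds up to powers of $\log N$. The algorithms make two and $O(\log N)$ forward passes, respectively.
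\end{abstract}

\section{Introduction}

Solutions of structured population models are naturally described by measures whose total mass changes in time. The flat metric is used to study their dependence on the data \cite{GLMC} and the error of particle methods. Jab{\l}o\'nski and Marciniak-Czochra \cite{JM} compared the cost of computing it with the cost of several Wasserstein-type distances. For $n$ sorted atoms, their Wasserstein algorithms scan the table using a constant number of variables. Their algorithm for the flat metric takes time $O(n\log n)$ and stores a concave function with up to $n$ pieces. They also propose a cheap upper estimate, which is accurate up to a factor depending on the diameter of the support. The running time can be reduced to $O(n\log\log n)$ by applying the algorithm of Kolmogorov, Pock and Rol\'inek \cite{KPR} to the dual problem, but the memory remains linear.

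In this paper we determine how far the memory can be reduced when the table is read sequentially and a relative error $\eps$ is accepted. Up to logarithmic factors, the optimal product of passes and memory on a fixed interval is $\eps^{-1/3}$ for deterministic algorithms and $\eps^{-2/7}$ for randomized ones. Without a bound on the diameter it is $\eps^{-1/2}$ and $\eps^{-2/5}$, see Table \ref{Table}. We know of no earlier lower bound on memory for the flat metric on sorted input.

The main point is that the lower bounds allow passes in both directions. This is natural here, since dynamic programming on a line typically consists of a forward and a backward sweep. It is also the main difficulty. Two parties holding the two parts of the table can compute the flat distance by a short binary search, so a reduction from two-party communication across one cut is of no use. Magniez, Mathieu and Nayak \cite{MMN}, Chakrabarti, Cormode, Kondapally and McGregor \cite{CCKM}, and Jain and Nayak \cite{JN} overcame a similar obstacle for well-parenthesized expressions by concatenating many instances of an index problem. We borrow this idea. Their bounds, however, concern passes in one direction, and that problem becomes exponentially easier with one backward pass \cite{MMN}. In our example each block contributes a product of two bits. A forward pass can find one of them and a backward pass the other, so the states of the algorithm along the table may together determine every contribution. We therefore condition on one cut at a time. We combine the cuts by means of a sequence which is a martingale difference in both directions.

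Our algorithms prune the recursion of \cite{JM}. The pruning step uses the bucket method of Har-Peled and Kushal \cite{HK} within the merge-and-reduce scheme \cite{BS}. The exponent $1/2$ is known for summarizing a single sum of distances on the line \cite{ABLMW,HHHW,LLW}, and our one-pass statements adapt those results. A coarse partition followed by sampling of the remainder also gives the exponent $2/5$ in a two-party estimation problem \cite{GMRSW}.

Section \ref{Metrics} contains the definitions, two standard representations of the flat distance, and the statements of the results. The lower bounds are proven in Section \ref{Lower}. In Section \ref{Algorithms} we present the three algorithms which attain them.

\section{Flat metric and sequential algorithms}\label{Metrics}

\subsection{Flat metric}

\begin{definition}
The flat distance between finite Radon measures $\mu$ and $\nu$ on $\mathbb R$ is
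\[
F(\mu,\nu)=\sup\Big\{\int_{\mathbb R}f\,d(\mu-\nu):\ \|f\|_\infty\leq1,\ Lip(f)\leq1\Big\}.
\]
\end{definition}

Throughout, $\mu-\nu=\sum_{i=1}^na_i\delta_{x_i}$ with $0\leq x_1<\dots<x_n\leq K$, where $K$ is a positive integer and zero masses are allowed. Put $d_i=x_{i+1}-x_i$ and $S_i=a_1+\dots+a_i$. Then
\begin{equation}\label{LP}
F=F(\mu,\nu)=\max\Big\{\sum_ia_if_i:\ |f_i|\leq1,\ |f_{i+1}-f_i|\leq d_i\Big\}.
\end{equation}
In particular $F\leq\sum|a_i|$, and $F$ is additive over groups of atoms separated by gaps of length at least $2$.

\subsection{Dual problem and level sets}

For $u=(u_0,\dots,u_n)$ define
\begin{equation}\label{J}
J(u)=\sum_{i=1}^n|u_i-u_{i-1}|+\sum_{i=1}^{n-1}d_i|u_i-S_i|.
\end{equation}

\begin{lemma}\label{dual}
$F=\min\{J(u):u_0=0,\ u_n=S_n\}$.
\end{lemma}
\begin{proof}
Summation by parts shows that the representations of the objective in \eqref{LP} as a combination of the constrained expressions are exactly
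\[
\sum_{i=1}^na_if_i=\sum_{i=1}^n(u_i-u_{i-1})f_i+\sum_{i=1}^{n-1}(u_i-S_i)(f_{i+1}-f_i),\qquad u_0=0,\quad u_n=S_n.
\]
The claim is now linear programming duality.
\end{proof}

Consider the minimization of \eqref{J} for arbitrary integers $S_i$ and arbitrary prescribed integers $u_0,u_n$. The \emph{problem at level $t$} is to minimize
\[
J_t(e)=\sum_{i=1}^n|e_i-e_{i-1}|+\sum_{i=1}^{n-1}d_i\,\big|e_i-\one[S_i>t]\big|
\]
over $e\in\{0,1\}^{n+1}$ with $e_0=\one[u_0>t]$ and $e_n=\one[u_n>t]$. Denote the minimum by $\varphi_t$. The following decomposition is well known, see \cite{Hoch,KPR}.

\begin{lemma}\label{levels}
The minimum of $J$ equals $\sum_{t\in\mathbb Z}\varphi_t$. Moreover, let $T\subset\mathbb Z$ be finite and let $e^t$ be a minimizer at level $t$ for each $t\in T$. Then $J$ has an integer minimizer $u$ such that $\#\{t\in T:u_i>t\}=\sum_{t\in T}e^t_i$ for all $i$.
\end{lemma}
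\begin{proof}
We have $J(u)=\int J_t(\one[u>t])\,dt\geq\sum_{t\in\mathbb Z}\varphi_t$. For $t<t'$ the inequality
\[
J_t(e\vee e')+J_{t'}(e\wedge e')\leq J_t(e)+J_{t'}(e')
\]
holds term by term. Hence, if $e,e'$ are minimizers at levels $t,t'$, so are $e\vee e'$ and $e\wedge e'$. By such exchanges any finite family of minimizers can be made nested without changing its sum. Doing so for all integer levels in the range of the data and boundary values gives the level sets of an integer vector $u$ with $J(u)=\sum\varphi_t$.

For the second claim we may assume that $(e^t)_{t\in T}$ is nested. For each $t\in T$ in turn, replace $u_i$ by $\max(u_i,t+1)$ if $e_i^t=1$, and by $\min(u_i,t)$ otherwise. The level set at $t$ becomes $e^t$, the lower ones are joined with $e^t$, and the higher ones are intersected with it. Thus $u$ remains a minimizer, and the levels treated earlier do not change.
\end{proof}

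\subsection{Sequential algorithms}

Fix $0<\eps<1$ and an integer $N\geq\max(K,1/\eps)$. We call a table $(x_i,a_i)_{i\leq n}$ \emph{admissible} if $n\leq N$, the positions are multiples of $1/N$, and the masses are integers with $\sum|a_i|\leq N$. Rational masses reduce to this case by scaling.

\begin{definition}
A $(p,s)$-algorithm reads the table $p$ times, each time in increasing order (forward) or in decreasing order (backward). Between reading two atoms, and between two passes, it retains a state of $s\geq1$ bits. Its output $V$ is a function of the final state. It has error $\eps$ if $|V-F|\leq\eps F$ for every admissible table. For a randomized algorithm this is required with probability at least $2/3$.
\end{definition}

The sequence of directions is arbitrary but fixed. An adaptive choice can be simulated with twice as many passes and one more bit. In the lower bounds, computation is unrestricted, and the numbers of the current pass and atom, as well as a random string, are available free of charge.

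\subsection{Comparison of the memory costs}

Define
\[
m_{\rm det}=\min\{\eps^{-1/2},(K/\eps)^{1/3}\},\qquad m_{\rm ran}=\min\{\eps^{-2/5},(K/\eps)^{2/7}\}.
\]

\begin{theorem}\label{thmL}
There is an absolute constant $c>0$ such that every $(p,s)$-algorithm with error $\eps$, whatever the directions of its passes, satisfies
\begin{itemize}
\item[(a)] $s\geq c\,\eps^{-1/2}$ if $p=1$, even if it is randomized;
\item[(b)] $ps\geq c\,m_{\rm det}$ if it is deterministic;
\item[(c)] $ps\geq c\,m_{\rm ran}$ if it is randomized.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thmU}
Error $\eps$ is attained on admissible tables, with forward passes only,
\begin{itemize}
\item[(a)] deterministically in one pass with $O(\eps^{-1/2}\log^4N)$ bits;
\item[(b)] deterministically in two passes with $O(m_{\rm det}\log^4N)$ bits;
\item[(c)] by a randomized algorithm in $O(\log N)$ passes with $O(m_{\rm ran}\log^4N)$ bits.
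\end{itemize}
\end{theorem}

We do not know whether a constant number of passes suffices in (c).

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|c|}
\hline
Metric&Algorithm&Passes&$K=1$&$K\geq\eps^{-1/2}$\\\hline
$1$-Wasserstein&exact \cite{JM}&1&$1$&$1$\\\hline
Flat&deterministic or randomized&1&$\eps^{-1/2}$&$\eps^{-1/2}$\\\hline
Flat&deterministic&2&$\eps^{-1/3}$&$\eps^{-1/2}$\\\hline
Flat&randomized&$O(\log N)$&$\eps^{-2/7}$&$\eps^{-2/5}$\\\hline
\end{tabular}
\caption{Optimal memory up to powers of $\log N$. The last two rows do not change if polylogarithmically many passes in both directions are allowed.}\label{Table}
\end{table}

\section{Lower bounds for the flat metric}\label{Lower}

\subsection{Reduction to a sum of products}

Let $k\geq1$ and $h=6k$. To strings $X,Y\in\{0,1\}^{2k}$, indexed from $0$, and numbers $\alpha,\beta\in\{0,\dots,k-1\}$ we assign a \emph{block} of $48k$ integers from $[0,h]$. Its first half consists of
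\begin{itemize}
\item $16k$ copies of $h$,
\item the pairs $3i+1+X[i],\ 3i+1-X[i]$ for $i=2k-1,\dots,0$,
\item $4\alpha$ copies of $h$, followed by $4k-4\alpha$ zeros.
\end{itemize}
Its second half consists of
\begin{itemize}
\item the pairs $3i+2+Y[i],\ 3i+2-Y[i]$ for $i=2k-1,\dots,0$,
\item $4\beta+2$ copies of $h$, followed by $4k-4\beta-2$ zeros,
\item $16k$ zeros.
\end{itemize}

A \emph{group} is obtained by concatenating $b$ blocks, adding $(j-1)h$ to the entries of the $j$-th one, and appending the number $bh$. We take these numbers as the partial sums of masses placed with spacing $d\leq1/(48kb)$. A group thus has length at most $1$. The table consists of $q$ groups, starting at the points $0,3,\dots,3(q-1)$.

There are $B=qb$ blocks, with data $(X_j,\alpha_j,Y_j,\beta_j)$. From now on $X,Y,\alpha,\beta$ denote the collections over all blocks. Each half of a block ends with a fixed entry. Therefore the masses in the first half of block $j$ depend only on $(X_j,\alpha_j)$, and those in the second half only on $(Y_j,\beta_j)$. Put
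\[
\xi_j=X_j[\alpha_j+\beta_j],\qquad\eta_j=Y_j[\alpha_j+\beta_j],\qquad Z=\sum_{j=1}^B\xi_j\eta_j.
\]

\begin{lemma}\label{gadget}
For this table $\sum|a_i|\leq60kB$ and $F=F_0(\alpha,\beta)+2dZ$, where $F_0$ does not depend on $X$ and $Y$.
\end{lemma}
\begin{proof}
Both lists of pairs are non-increasing, so the variation of the partial sums is at most $10h$ per block. This gives the first claim.

For the second it suffices to consider one group. We use Lemmas \ref{dual} and \ref{levels}. Levels outside $[0,bh)$ cost nothing. Let $t=(j-1)h+\tau$ with $0\leq\tau<h$. A feasible $e$ has an odd number of jumps. With one jump it costs at most $2$, so a minimizer has exactly one.

The sequence $\one[S_i>t]$ is $0$ before block $j$ and $1$ after it. Within the block it has $16k$ ones, then $16k$ other entries, then $16k$ zeros. A jump in the middle third causes at least $32k$ mismatches, and a jump at an end of the block causes at most $32k$. Any other jump can be moved to the nearer end of the block without loss. Hence $\varphi_t=1+d\min(n_\tau,48k-n_\tau)$, where $n_\tau$ is the number of entries of the unshifted block exceeding $\tau$.

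The sum of $\min(n_\tau,48k-n_\tau)$ over $\tau$ equals the sum of the $24k$ largest entries minus the sum of the $24k$ smallest. Let $i=\alpha_j+\beta_j$. The four entries of the pairs with index $i$ lie in $[3i,3i+3]$. The pairs with larger index and the listed copies of $h$ are at least $3i+3$, and they account for
\[
4(2k-1-i)+16k+4\alpha_j+4\beta_j+2=24k-2
\]
entries. The remaining $24k-2$ entries are at most $3i$. The sum of a pair does not depend on its bit, so neither of these two collections has a sum depending on $X_j,Y_j$. Finally, among the numbers $1\pm\xi_j$, $2\pm\eta_j$, the two largest minus the two smallest give $4$ if $\xi_j=\eta_j=1$, and $2$ otherwise.
\end{proof}

\subsection{Information available at one cut}

In this subsection and the next we fix a deterministic $(p,s)$-algorithm and assume
\begin{equation}\label{large}
B\geq k\geq900\,ps.
\end{equation}
All $X_j,\alpha_j,Y_j,\beta_j$ are independent and uniform. \emph{Cut $j$} is the place between the two halves of block $j$. Let $\mathcal L_j$ and $\mathcal R_j$ be the data to the left and to the right of it. Let $\omega$ be the list of states at the ends of the $p$ passes, and $\sigma_j$ the list of states in which they cross cut $j$. Put
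\[
C_j=(\omega,\alpha,\beta,\sigma_j),\qquad\bar\xi_j=\E[\xi_j\mid C_j],\qquad\bar\eta_j=\E[\eta_j\mid C_j].
\]
Logarithms are binary. We use the chain rule for relative entropy, and Pinsker's inequality in the form that the squared total variation distance is at most half the relative entropy.

\begin{lemma}\label{free}
$\sum_j\E|\bar\xi_j-\frac12|\leq B/10$ and $\sum_j\E|\bar\eta_j-\frac12|\leq B/10$.
\end{lemma}
\begin{proof}
We prove the first inequality. The second follows by exchanging left with right and forward with backward.

Let $\sigma_j^+$ be the part of $\sigma_j$ coming from the forward passes, $\sigma^+=(\sigma_j^+)_{j\leq B}$, and $W=(\omega,\sigma^+,\alpha,\beta,Y)$. The states in which the forward passes enter block $j$ are determined by $W$. Let $A_j\subset\{0,1\}^{2k}$ be the set of strings which, put in place of $X_j$, lead from these states to $\sigma_j^+$. Write $\pi(A,i)$ for the fraction of strings in $A$ whose bit $i$ is $1$, and set
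\[
\pi_j=\pi(A_j,\alpha_j+\beta_j),\qquad\tilde\xi_j=\E[\xi_j\mid W,X_{j+1},\dots,X_B].
\]

\emph{Step 1.} Given $W$, the vector $X$ is uniform on a subset of the box $A_1\times\dots\times A_B$. Let $\rho$ be the relative size of this subset. Fix $\alpha,\beta,Y$ and a possible value of $\omega$, and start the forward passes from the states prescribed by this value. Each $X$ then produces exactly one $\sigma^+$, so the boxes belonging to different $\sigma^+$ are disjoint. Summing over the values of $\omega$ gives $\E\rho^{-1}\leq2^{ps}$, and hence $\E\log\rho^{-1}\leq ps$.

The number $\log\rho^{-1}$ is the relative entropy of the conditional law of $X$ with respect to the uniform law on the box. The chain rule, applied in the order $X_B,\dots,X_1$, and Pinsker's inequality yield $\sum_j\E(\tilde\xi_j-\pi_j)^2\leq ps$. Therefore
\[
\sum_j\E|\tilde\xi_j-\pi_j|\leq\sqrt{psB}.
\]

\emph{Step 2.} Both $A_j$ and $\alpha_j$ are functions of $(\omega,\mathcal L_j)$. The variable $\beta_j$ is independent of $\mathcal L_j$ and is contained in $\mathcal L_{j+1}$, where $\mathcal L_{B+1}$ is the whole input. Thus the expected relative entropy of its law given $(\omega,\mathcal L_j)$, with respect to the uniform law, is
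\[
I(\beta_j;\omega\mid\mathcal L_j)\leq H(\omega\mid\mathcal L_j)-H(\omega\mid\mathcal L_{j+1}).
\]
These numbers sum to at most $ps$. Let $\pi_j'=\pi(A_j,\alpha_j+\beta')$, where $\beta'$ is uniform on $\{0,\dots,k-1\}$ and independent of the input. By Pinsker's inequality,
\[
\sum_j\E|\pi_j-\tfrac12|\leq\sum_j\E|\pi'_j-\tfrac12|+\sqrt{psB}.
\]

\emph{Step 3.} Given $\alpha_j$, the set $A_j$ is one of at most $2^{2ps}$ sets, and it contains $X_j$. It equals a given set $A$ with probability at most $|A|2^{-2k}$. So $\E(2^{2k}/|A_j|)\leq2^{2ps}$ and $\E(2k-\log|A_j|)\leq2ps$. Subadditivity of entropy and Pinsker's inequality give
\[
\sum_i\big(\pi(A,i)-\tfrac12\big)^2\leq\tfrac12(2k-\log|A|).
\]
Consequently $\E|\pi_j'-\frac12|\leq\sqrt{ps/k}$.

The three steps and \eqref{large} show that $\sum_j\E|\tilde\xi_j-\frac12|\leq3B\sqrt{ps/k}\leq B/10$. The states of the backward passes at cut $j$ are functions of $\omega$ and $\mathcal R_j$. Hence $C_j$ is a function of $(W,X_{j+1},\dots,X_B)$ and $\bar\xi_j=\E[\tilde\xi_j\mid C_j]$. Jensen's inequality finishes the proof.
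\end{proof}

\subsection{Accumulation of the errors}

Define
\[
\zeta_j=(\xi_j-\bar\xi_j)(\eta_j-\bar\eta_j),\qquad\zeta_T=\prod_{j\in T}\zeta_j,\qquad v_j=\E\big[\bar\xi_j(1-\bar\xi_j)\bar\eta_j(1-\bar\eta_j)\big].
\]

\begin{lemma}\label{orth}
Let $T\subset\{1,\dots,B\}$ be non-empty. Then
\begin{itemize}
\item[(i)] $\E[\zeta_T\mid\omega,\alpha,\beta]=0$;
\item[(ii)] $\E[\xi_j\eta_j\zeta_T]=0$ unless $T=\{j\}$;
\item[(iii)] $\E[\xi_j\eta_j\zeta_j]=\E\zeta_j^2=v_j$, and $\sum_jv_j\geq B/32$.
\end{itemize}
\end{lemma}
\begin{proof}
A value of $(\omega,\sigma_l)$ prescribes the states in which each pass enters and leaves each side of cut $l$. The event that $C_l$ takes a given value is therefore a condition on $\mathcal L_l$ together with a condition on $\mathcal R_l$. So $\mathcal L_l$ and $\mathcal R_l$ are independent given $C_l$. Since $\xi_l$ is a function of $(C_l,\mathcal L_l)$ and $\eta_l$ is a function of $(C_l,\mathcal R_l)$, we obtain the equalities in (iii), and also
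\begin{equation}\label{mart}
\E[\zeta_l\mid C_l,\mathcal R_l]=0,\qquad\E[\zeta_l\mid C_l,\mathcal L_l]=0.
\end{equation}

If $j>l$, then $\sigma_j$ is a function of $(C_l,\mathcal R_l)$: we continue the forward passes from $\sigma_l$ and start the backward passes from $\omega$. Hence $\zeta_j$ and $\xi_j\eta_j$ are functions of $(C_l,\mathcal R_l)$. In the same way they are functions of $(C_l,\mathcal L_l)$ if $j<l$.

Now (i) follows from the first identity in \eqref{mart} with $l=\min T$. So does (ii) when $\min T<j$. In the remaining case $\max T>j$, and we use the second identity with $l=\max T$.

Finally, $(\frac14-y^2)(\frac14-z^2)\geq\frac1{16}-\frac18(|y|+|z|)$ for $|y|,|z|\leq\frac12$. By Lemma \ref{free}, $\sum v_j\geq B/16-B/40\geq B/32$.
\end{proof}

\begin{proposition}\label{sum}
Assume \eqref{large}. For every function $\widehat Z$ of $(\omega,\alpha,\beta)$,
\[
\max|Z-\widehat Z|\geq B/64\qquad\text{and}\qquad\mathbb P\big(|Z-\widehat Z|>\sqrt B/10\big)>10^{-4}.
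\]
\end{proposition}
\begin{proof}
Let $v=\sum v_j$ and $D=\prod_j(1+\zeta_j)$. Then $D\geq0$. Expanding the product and using Lemma \ref{orth}, we get $\E D=1$ and
\[
B/32\leq v=\E[(Z-\widehat Z)(D-1)]\leq2\max|Z-\widehat Z|.
\]

For the second claim let $\bar Z=\E[Z\mid\omega,\alpha,\beta]$. Lemma \ref{orth} gives $\E[(Z-\bar Z)\sum\zeta_j]=v$ and $\E(\sum\zeta_j)^2=v$. By the Cauchy--Schwarz inequality, $\E(Z-\bar Z)^2\geq v$. If $Z'$ is a conditionally independent copy of $Z$ given $(\omega,\alpha,\beta)$, it follows that $\E(Z-Z')^2\geq B/16$.

Both $Z$ and $Z'$ are binomial with parameters $B$ and $1/4$, so $\E(Z-Z')^4\leq16\,\E(Z-B/4)^4\leq2B^2$. If the claim failed, we would have $|Z-Z'|\leq\sqrt B/5$ outside an event of probability at most $2\cdot10^{-4}$. Then
\[
\E(Z-Z')^2\leq B/25+\sqrt{2\cdot10^{-4}\cdot2B^2}=3B/50<B/16,
\]
which is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thmL}}

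We start with (b) and (c). In case (c), run a constant number of copies simultaneously and take the median, so that the failure probability is at most $10^{-4}$. We keep the letter $s$ for the enlarged memory.

Let $k=900ps$. If $120k^2>1/\eps$, both bounds hold. Otherwise choose
\[
q=\min(k,\lceil K/3\rceil),\qquad b=\lceil k/q\rceil,\qquad d=\frac1N\Big\lfloor\frac N{48kb}\Big\rfloor\geq\frac1{96kb}.
\]
Then $k\leq B\leq2k$ and $b\leq6\max(1,k/K)$. The atoms lie in $[0,3q-2]\subset[0,K]$, and both $n$ and $\sum|a_i|$ are at most $120k^2\leq N$. So the tables are admissible. In case (c), fix the random string so that the algorithm fails on at most a fraction $10^{-4}$ of the data.

Put $\widehat Z=(V-F_0(\alpha,\beta))/(2d)$. By Lemma \ref{gadget}, whenever the algorithm succeeds,
\[
|Z-\widehat Z|\leq\frac{120k^2\eps}{2d}\leq C\eps\max(k^3,k^4/K)
\]
with an absolute constant $C$. By Proposition \ref{sum}, the right-hand side is at least $k/64$ in case (b), and at least $\sqrt k/10$ in case (c). Solving for $k$ gives the two bounds.

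For (a) we use the lower bound for the index problem \cite{KNR}: if one party holds $k$ bits and sends a single message, from which another party recovers a bit of its choice with probability $2/3$, then the message has $\Omega(k)$ bits, even with shared randomness. Take one block, $d$ as above with $b=1$, and the largest $k$ with $5760k^2\eps<1$. If there is no such $k\geq1$, the claim is trivial. For a forward pass let $\alpha_1=0$ and let $Y_1$ consist of ones. Since $\eps F\leq60k\eps<d$, the output and $\beta_1$ determine $X_1[\beta_1]$. The state at the cut is thus such a message. A backward pass is symmetric. \qed

\medskip
The proof uses only $|V-F|\leq\eps\sum|a_i|$, so the theorem also holds for an additive error proportional to the total variation of $\mu-\nu$. Taking $q=1$ and $b=k$ in Proposition \ref{sum} shows, moreover, that exact computation for $n$ atoms in $[0,1]$ requires $ps=\Omega(\sqrt n)$, even with randomization and backward passes.

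\section{Approximation algorithms}\label{Algorithms}

In this section $k\geq4$ is an integer accuracy parameter and $L=\lceil\log N\rceil$.

\subsection{Approximating the flat distance in one pass}\label{one}

We treat the minimization of \eqref{J} for arbitrary integers $S_i,u_0,u_n$ in $[-N,N]$, since this form is needed later.

\subsubsection{Reduction of the number of knots}

A \emph{knot} is a pair $(y,w)$, where the position $y$ is an integer in $[-N,N]$ and the weight $w$ is a positive multiple of $1/(2N)$. For a finite collection $P$ of knots let $A_P(u)=\sum_{(y,w)\in P}w|u-y|$.

\begin{lemma}\label{compress}
There is a number $r=O(kL)$ with the following property. Given $P$, one can compute a collection $P'$ of at most $r$ knots and a grid of at most $r$ integers $-N=z_0<z_1<\dots<z_m=N$. The collection $P'$ has the same total weight as $P$, and its positions lie within the range of those of $P$. With $\gamma=2k^{-2}\min A_P$, the function $E=A_P-A_{P'}$ vanishes on the grid and satisfies
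\[
0\leq E\leq\gamma,\qquad(z_{l+1}-z_l)\,|E(t+1)-E(t)|\leq\gamma\quad\text{for integers }z_l\leq t<z_{l+1}.
\]
\end{lemma}
\begin{proof}
Merge knots with equal positions, and let $y_0$ be a position minimizing $A_P$. Divide the other knots into $O(L)$ shells $2^j\leq\pm(y-y_0)<2^{j+1}$. Such a shell has weight $W\leq2^{-j}\min A_P$. Cut it into $k$ intervals of equal length. In addition, isolate each knot at which the cumulative weight reaches or passes a new multiple of $W/k$. This gives at most $3k$ buckets of consecutive knots. Each is a single knot, or has weight at most $W/k$ and diameter at most $2^j/k$. In both cases weight times diameter is at most $\gamma/2$. The knot at $y_0$ is a bucket by itself.

Replace a bucket of weight $w$ and barycenter $\bar y$ by knots at $\lfloor\bar y\rfloor$ and $\lceil\bar y\rceil$ with the same total weight and barycenter. The new weights are multiples of $1/(2N)$. At an integer $u$ the new knots contribute $w|u-\bar y|$. This is at most the old contribution, with equality unless $u$ lies strictly between the ends of the bucket. The slopes differ by at most $2w$. The ends of all buckets, together with $\pm N$, form the required grid.
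\end{proof}

We call the replacement of $P$ by $P'$ a \emph{compression}, and $\gamma$ its \emph{tolerance}.

\subsubsection{The algorithm}

In the variables of Lemma \ref{dual}, the recursion of \cite{JM} takes the form used in \cite{KPR}:
\[
M_0(u)=|u-u_0|,\qquad M_i(u)=\min_v\big(M_{i-1}(v)+d_i|v-S_i|+|u-v|\big),
\]
and $\min J=M_{n-1}(u_n)$. Each $M_i$ is a constant plus $A_P$, where $P$ has total weight $1$. Indeed, the second term adds the knot $(S_i,d_i)$. The minimization truncates the slopes to $[-1,1]$, which removes weight $d_i/2$ from each end of the collection.

To limit the number of knots we assign them generations and compress a generation when it grows large. The initial knot has no generation and is never compressed.

\subsubsection{Pseudocode}

\begin{tabbing}
\quad\=\quad\=\quad\=\kill
\textsc{One-Pass-Flat-Distance}\\
\>$value\leftarrow0$, \ $knots\leftarrow\{(u_0,1)\}$\\
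\>\textbf{for} $i\leftarrow1$ \textbf{to} $n-1$ \textbf{do}\\
\>\>insert $(S_i,d_i)$ with generation $0$\\
\>\>remove the leftmost weight $d_i/2$ and subtract its moment $\sum wy$ from $value$\\
\>\>remove the rightmost weight $d_i/2$ and add its moment $\sum wy$ to $value$\\
\>\>\textbf{while} some generation $g$ has at least $2r$ knots \textbf{do}\\
\>\>\>compress these knots and give the new ones generation $g+1$\\
\>\textbf{return} $value+A_{knots}(u_n)$
\end{tabbing}

\subsubsection{Accuracy and complexity of the algorithm}

A compression at least halves the number of knots involved. Hence generation $g$ receives at most $n/2^g$ knots in total, and $g\leq L$. Each generation holds fewer than $3r$ knots at a time. The memory is therefore $O(kL^3)$ bits.

\begin{lemma}\label{error}
Let $\Gamma$ be the sum of the tolerances of all compressions. The output $V$ satisfies $0\leq\min J-V\leq\Gamma$, and $\Gamma\leq2Lk^{-2}\min J$. If all $S_i$ lie in an interval of length $\Delta$, then also $\Gamma\leq2Lk^{-2}\Delta\sum d_i$.
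\end{lemma}
\begin{proof}
Let $V_j$ be the value returned when only the first $j$ compressions are performed, so that $V_0=\min J$. Suppose that compression $j$ occurs in step $i$ and changes the stored function $M$ to $M-E$. Let $R(u)$ be the minimum of the terms of \eqref{J} with index larger than $i$, subject to $u_i=u$. Both $M$ and $M-E$ are $1$-Lipschitz, so unfolding the exact recursion gives
\begin{equation}\label{loss}
\delta_j:=V_{j-1}-V_j=\min(M+R)-\min(M-E+R)\in[0,\gamma_j].
\end{equation}
Summation proves the first claim.

Let $u$ be a minimizer of $J$. During step $i$ consider $\Phi=\sum(L-g)\,w\,|u_i-y|\geq0$, where the sum runs over the knots $(y,w)$ having a generation $g$. Initially $\Phi=0$. Passing from $u_{i-1}$ to $u_i$ increases it by at most $L|u_i-u_{i-1}|$, because the total weight is at most $1$. The insertion increases it by $Ld_i|u_i-S_i|$, and removals do not increase it. A compression of $P$ decreases it by at least $A_P(u_i)\geq\min A_P$, since $A_{P'}\leq A_P$. So the numbers $\min A_P$ sum to at most $LJ(u)$.

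For the last claim, $\min A_P$ is at most $\Delta$ times the weight of $P$, and the total weight entering any one generation is at most $\sum d_i$.
\end{proof}

Choosing $k$ of order $(L/\eps)^{1/2}$ proves Theorem \ref{thmU}(a).

\subsection{Approximating the flat distance in two passes}\label{two}

Assume $K\leq k$. The first pass confines a minimizer of $J$ to a strip of height $O(F/k)$. The second applies the previous algorithm inside this strip.

\subsubsection{Reduction to a narrow strip}

\begin{lemma}\label{strip}
In one pass with $O(kL^2+L^4)$ bits one can find a positive integer $\Delta$ and a description of integers $\ell_0,\dots,\ell_n\in\Delta\mathbb Z$ with the following properties. Some integer minimizer in Lemma \ref{dual} satisfies $\ell_i<u_i\leq\ell_i+\Delta$ for all $i$, and either $\Delta=1$ or $\Delta\leq4F/k$.
\end{lemma}
\begin{proof}
A minimizer at a given level is found in one pass by keeping the cheapest prefix ending in $0$ and the cheapest prefix ending in $1$. As jumps have positive cost, in each step at most one of the two new prefixes ends with a jump. When this happens, both extend the same old prefix. Thus the prefixes share a list of jumps, and one of them has at most one further jump. The shared list only grows and belongs to the final minimizer, so its length is at most $\varphi_t$.

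For each power of two $1\leq\Delta\leq N$, run this procedure at the levels $l\Delta$ with $-k-1\leq l\leq k$. Abandon $\Delta$ if its shared lists contain more than $k+K+2$ jumps in total. Simultaneously compute $V\in[F/2,F]$ as in Section \ref{one}. At the end select the least $\Delta$ with $k\Delta\geq2V$. Then $F\leq k\Delta$, and $\Delta=1$ or $\Delta\leq4F/k$.

We check that this $\Delta$ was not abandoned. For $l\Delta\leq t<(l+1)\Delta$ and $I_l=(l\Delta,(l+1)\Delta]$,
\[
\varphi_{l\Delta}\leq\varphi_t+\sum_{i<n:\,S_i\in I_l}d_i+\one[0\in I_l]+\one[S_n\in I_l].
\]
Averaging over the integers $t$ and summing over $l$ gives $\sum_l\varphi_{l\Delta}\leq F/\Delta+K+2\leq k+K+2$.

Every minimizer has $|u_i|\leq F\leq k\Delta$, since $u_0=0$. By Lemma \ref{levels} we can take $\ell_i=\Delta(\sum_le_i^{l\Delta}-k-2)$, where $e^{l\Delta}$ are the stored minimizers.
\end{proof}

\subsubsection{The algorithm}

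If $\Delta=1$, then $u_i=\ell_i+1$ is a minimizer, and the second pass evaluates $F=J(u)$ exactly. Otherwise we restrict the minimization to $u_i=\ell_i+v_i$ with $v_i\in[0,\Delta]$. Let $S_i'$ be the point of $[0,\Delta]$ nearest to $S_i-\ell_i$. Then
\[
|u_i-S_i|=|v_i-S_i'|+|S_i-\ell_i-S_i'|.
\]
If $\ell_i=\ell_{i-1}$, then $|u_i-u_{i-1}|=|v_i-v_{i-1}|$. If $\ell_i>\ell_{i-1}$, then
\[
|u_i-u_{i-1}|=(\ell_i-\ell_{i-1}-\Delta)+|\Delta-v_{i-1}|+|v_i|,
\]
and the case $\ell_i<\ell_{i-1}$ is symmetric.

Hence $F$ is an explicit sum plus the minima of independent problems of the form \eqref{J}, one for each maximal run of equal $\ell_i$. Their data and boundary values lie in $[0,\Delta]$. The constraints on $v_i$ can be dropped, because projecting onto $[0,\Delta]$ does not increase the cost. The second pass accumulates the explicit sum and applies the algorithm of Section \ref{one} to the runs one after another.

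\subsubsection{Accuracy and complexity of the algorithm}

The memory is $O(kL^3+L^4)$ bits. By Lemma \ref{error}, the error is at most the sum of all tolerances, which satisfies
\begin{equation}\label{Gamma}
\Gamma\leq2Lk^{-2}\Delta K\leq8LKk^{-3}F.
\end{equation}
If $K\leq\eps^{-1/2}$, take $k$ of order $(LK/\eps)^{1/3}$, which is compatible with $K\leq k$. Otherwise use one pass. This proves Theorem \ref{thmU}(b).

\subsection{Randomized correction}

\subsubsection{The algorithm}

For either deterministic algorithm, $F-V$ is the sum of the losses $\delta_j$ in \eqref{loss}. In the two-pass algorithm, $R$ refers to the rest of the current run. We estimate this sum by sampling. In every additional pass the deterministic computation is repeated, so the same compressions occur.

\begin{lemma}\label{sample}
For a given compression $j$, one can generate a random variable $T_j$ with $\E T_j=\delta_j$ and $|T_j|\leq3\gamma_j$ in $O(\log r)$ additional passes, using $O(L)$ additional bits.
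\end{lemma}
\begin{proof}
The functions $G=M+R$ and $\widetilde G=M-E+R$ are convex and agree on the grid $(z_l)$ of the compression. By Lemma \ref{levels} they attain their minima at integers in $[-N,N]$. Let $\psi(t)=G(t+1)-G(t)$, and define $\widetilde\psi$ in the same way.

For an integer $t$ chosen at the moment of the compression, both $\psi(t)$ and $\widetilde\psi(t)$ can be computed in the current pass. The increments of $M$ and $E$ are available at that moment. By Lemma \ref{levels}, $R(t+1)-R(t)$ is the difference between the minima of the remaining problem at level $t$ with initial bit $1$ and with initial bit $0$. Computing these requires four numbers.

By binary search, with one pass for each test, find the largest $l<m$ with $\psi(z_l)<0$, and put $l=0$ if there is none. Then $G$ has a minimizer in $[z_l,z_{l+1}]$. The common values of $G$ and $\widetilde G$ on the grid are non-increasing up to $z_l$ and non-decreasing from $z_{l+1}$ on. By convexity, $\widetilde G$ has a minimizer in $[z_{l-1},z_{l+2}]$, where the indices are truncated to $[0,m]$. The two functions agree at $z_{l-1}$, so
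\[
\delta_j=\sum_{z_{l-1}\leq t<z_{l+2}}\big(\min(\psi(t),0)-\min(\widetilde\psi(t),0)\big).
\]
In one more pass, choose a uniform integer $t$ in each of the at most three grid cells involved. Multiply the corresponding term by the length of its cell, and let $T_j$ be the sum of the results. Then $\E T_j=\delta_j$. Each term is at most $|E(t+1)-E(t)|$ in absolute value, so Lemma \ref{compress} gives $|T_j|\leq3\gamma_j$.
\end{proof}

The algorithm first computes $V$ and $\Gamma$, and returns $V$ if $\Gamma=0$. Otherwise it draws $k$ compressions independently with probabilities $\gamma_j/\Gamma$. They are identified in one pass by comparing $k$ random numbers with the running sum of the tolerances. It applies Lemma \ref{sample} to all of them simultaneously, and returns $V$ plus the mean of the $k$ values $\Gamma T_j/\gamma_j$.

\subsubsection{Accuracy and complexity of the algorithm}

The $k$ values are independent, have expectation $F-V$, and are bounded by $3\Gamma$. By Chebyshev's inequality, the error is at most $6\Gamma/\sqrt k$ with probability at least $3/4$. Rounding the values to multiples of $\Gamma/k$ does not change the order of this bound. The memory remains $O(kL^3+L^4)$ bits, and the number of passes is $O(\log r)=O(\log N)$.

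Starting from Section \ref{one}, we obtain relative error $O(Lk^{-5/2})$, so $k$ of order $(L/\eps)^{2/5}$ suffices. If $K\leq\eps^{-2/5}$, we start from Section \ref{two} instead. By \eqref{Gamma} the relative error is $O(LKk^{-7/2})$, so $k$ of order $(LK/\eps)^{2/7}$ suffices, and this is compatible with $K\leq k$. This proves Theorem \ref{thmU}(c).

\begin{thebibliography}{99}
\bibitem{ABLMW} A. Andoni, C. Burns, Y. Li, S. Mahabadi, D. P. Woodruff, Streaming complexity of SVMs, APPROX/RANDOM 2020.
\bibitem{BS} J. L. Bentley, J. B. Saxe, Decomposable searching problems I: static-to-dynamic transformation, J. Algorithms 1 (1980).
\bibitem{CCKM} A. Chakrabarti, G. Cormode, R. Kondapally, A. McGregor, Information cost tradeoffs for augmented index and streaming language recognition, arXiv:1004.3304.
\bibitem{GMRSW} P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, A. Wigderson, The communication complexity of distributed estimation, arXiv:2511.21015.
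\bibitem{GLMC} P. Gwiazda, T. Lorenz, A. Marciniak-Czochra, A nonlinear structured population model: Lipschitz continuity of measure-valued solutions with respect to model ingredients, J. Differential Equations 248 (2010).
\bibitem{HK} S. Har-Peled, A. Kushal, Smaller coresets for $k$-median and $k$-means clustering, Discrete Comput. Geom. 37 (2007).
\bibitem{Hoch} D. S. Hochbaum, An efficient algorithm for image segmentation, Markov random fields and related problems, J. ACM 48 (2001).
\bibitem{HHHW} L. Huang, R. Huang, Z. Huang, X. Wu, On coresets for clustering in small dimensional Euclidean spaces, arXiv:2302.13737.
\bibitem{JM} J. Jab{\l}o\'nski, A. Marciniak-Czochra, Efficient algorithms computing distances between Radon measures on $\mathbb R$, arXiv:1304.3501.
\bibitem{JN} R. Jain, A. Nayak, The space complexity of recognizing well-parenthesized expressions in the streaming model: the Index function revisited, IEEE Trans. Inform. Theory 60 (2014).
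\bibitem{KPR} V. Kolmogorov, T. Pock, M. Rol\'inek, Total variation on a tree, SIAM J. Imaging Sci. 9 (2016), arXiv:1502.07770.
\bibitem{KNR} I. Kremer, N. Nisan, D. Ron, On randomized one-round communication complexity, Comput. Complexity 8 (1999).
\bibitem{LLW} Y. Li, H. Lin, D. P. Woodruff, The $\ell_p$-subspace sketch problem in small dimensions with applications to support vector machines, arXiv:2211.07132.
\bibitem{MMN} F. Magniez, C. Mathieu, A. Nayak, Recognizing well-parenthesized expressions in the streaming model, STOC 2010.
\end{thebibliography}

\end{document}
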